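# Seed-Fun: Bit-for-Bit Federated Unlearning Near the Total Variation Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantization-based unlearning keeps a trained model whenever a rerun without the deleted data would reproduce it bit for bit. The probability that the rerun differs is at least the total variation distance δ between the laws of the two training trajectories. Methods that handle $T$ rounds one at a time can exceed this limit by a factor $\sqrt T$. We show that almost all of this loss is avoidable. For every fixed $\varepsilon>0$, any randomized learner that emits $n$ symbols with computable conditional probabilities can be run from a seed in expected polynomial time, with its law unchanged, so that the runs on any two datasets differ with probability $O(n^\varepsilon\delta\ln(e/\delta))$. From this sampler we build a model-agnostic federated unlearning algorithm (Seed-Fun). With dimension $d$, lattice spacing $\alpha$ and per-round influence $B$, a deletion changes the model or involves a retained client with probability $O((Td)^\varepsilon\sqrt T B/\alpha)$. We prove that this is optimal up to the factor $(Td)^\varepsilon$, and that it cannot be achieved without looking ahead during training.**

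***Index Terms*—federated learning, machine unlearning, quantization, correlated sampling, replicability**

## I. Introduction

A data owner may demand that a federated model be replaced by the one that would have been trained without the owner's data. Retraining meets this demand, but it requires all other clients to return and produces a new model to validate and deploy.

Exact-Fun, by Xiong *et al.* [21], avoids retraining when it can. In each of $T$ rounds the server rounds the global model to a lattice of spacing $\alpha$. After a deletion, the server and the requesting client check whether any rounded model would have been different. If none would, the old model *is* the retrained model. This is stronger than equality in distribution, because an auditor with the retained data and the training seed can confirm it by a rerun. *How rarely can a bit-for-bit method be forced to retrain, if it knows nothing about the model and must run in polynomial time?*

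Suppose a deletion moves each aggregated update by at most $B$. Deciding one round at a time costs about $B/\alpha$ in retraining probability per round, or more. The total variation distance between noisy trajectories, however, grows only as $\sqrt TB/\alpha$. Correlated sampling of whole trajectories attains the smaller rate, but it searches an exponentially large space. This space has no product structure, since every rounding decision changes all later updates.

We close this gap up to an arbitrarily small power (Table I). The contributions are as follows:

- We give a polynomial-time seeded sampler for **arbitrary sequential laws**. Its output law is exact, and for every pair of laws its disagreement probability is within a factor $O(n^\varepsilon\ln(e/\delta))$ of the best coupling of that pair (Theorem 1). We know of no earlier polynomial-time sampler with this property.
- We design Seed-Fun, in which the server and the requesting client alone certify that the model is unchanged, except with probability $O((Td)^\varepsilon\sqrt TB/\alpha)$ (Theorem 2). No convexity or smoothness is needed.
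- We show that a model-agnostic scheme that looks $W$ rounds ahead must retrain with probability $\Omega(\min\{1,TB/(\alpha\sqrt W)\})$ (Theorem 3). Seed-Fun matches this for every $W$, up to the factor $(Wd)^\varepsilon$.

TABLE I: One deletion, with error of order $\alpha$ per coordinate (constants omitted)

| Method | Exactness | Training time | Retraining probability |
|---|---|---|---|
| Exact-Fun [21], per-round formula summed | bit for bit | linear | $TdB/\alpha$ |
| Gaussian noise, coupled round by round [19], [20] | in distribution | linear | $TB/\alpha$ |
| Correlated sampling [7], [10] of trajectories | bit for bit | exponential | $\sqrt TB/\alpha$ |
| **Seed-Fun** | bit for bit | polynomial | $(Td)^\varepsilon\sqrt TB/\alpha$ |
| **Lower bound** | either | any | $\sqrt TB/\alpha$ |

The degree of our polynomial is large. The results settle how often retraining is needed. They do not reduce total computation, and we report no experiments.

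Section II reviews related works and Section III fixes notation. Section IV presents the algorithms, Section V proves the lower bound, and Section VI concludes.

## II. Related Works

The closest works fall into two branches, exact unlearning and correlated sampling.

In exact unlearning, Ginart *et al.* [6] stabilized $k$-means by quantizing its iterates. Xiong *et al.* [21] carried this idea to federated learning, and Tavory *et al.* [17] use quantized sufficient statistics. Sharding [2] and subsampling [16] instead limit which computations see a record. Thudi *et al.* [18] argue that unlearning needs auditable algorithmic definitions. Ullah *et al.* [20] based exact unlearning on total variation stability. For $T$ adaptive linear queries, Ullah and Arora [19] turn stability $\delta$ into relative unlearning cost $O(\sqrt T\delta)$. Yin *et al.* [22] report a similar gap in the federated setting and attribute it to step-by-step coupling. If only equality in distribution is wanted, a likelihood-ratio test on the whole trajectory retrains with probability exactly $\delta$. That coupling consults both datasets, so its output is not a function of the retained data and a seed.

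Correlated sampling [7], [10] uses a common seed and has disagreement probability at most $2\delta$, but its running time scales with the size of the sample space. Our sampler starts from its Gumbel and Poisson process form [12], [14]. For autoregressive models the method is applied token by token [5]. For circuit-described distributions, its efficiency is tied to cryptographic questions [3]. The square-root gain from rounding many *known* coordinates jointly is due to Kindler *et al.* [9]. In replicable learning, adaptive queries are rounded one at a time [8], and a quadratic lower bound is known for adaptive composition [1], analogous to the case $W=1$ of Theorem 3. Our recursion over dyadic blocks resembles divide-and-conquer sequential Monte Carlo [13]. The new ingredient is the height function of Section IV-B.

## III. Preliminary

Clients $k\in\mathcal K$ hold disjoint datasets $\mathcal D_k$ with union $\mathcal D$. Training starts from a fixed $\hat w^0\in\mathbf R^d$. Given the history $h=(\hat w^0,\dots,\hat w^{t-1})$, round $t$ computes

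$$w^t=\Phi^t_{\mathcal D}(h)=\sum_{k\in\mathcal K}\frac{|\mathcal D_k|}{|\mathcal D|}\,\mathrm{ClientUpdate}(\mathcal D_k,h),\qquad \hat w^t=q(w^t).\tag{1}$$

ClientUpdate is an arbitrary function, with any local coins fixed in advance. A request by one client changes $\mathcal D$ to a nonempty $\mathcal D^u$. Our only assumption follows Theorem 2 of [21]:

$$\|\Phi^t_{\mathcal D}(h)-\Phi^t_{\mathcal D^u}(h)\|_2\le B\quad\text{for all }t,h.\tag{2}$$

The quantizer $q$ treats the coordinates independently. It adds Laplace noise of scale $\alpha$ and uniform noise on $[-\alpha/2,\alpha/2]$, rounds to $\alpha\mathbf Z$, and clips to $[-A,A]$, where $A\in\alpha\mathbf N$. Before clipping it is unbiased, with variance at most $9\alpha^2/4$. The noise density $f$ is positive and satisfies $|f'|\le f/\alpha$. Hence the probability $\pi(z\mid w)$ of output $z$ on scalar input $w$ satisfies

$$|\partial_w\ln\pi(z\mid w)|\le 1/\alpha.\tag{3}$$

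Read coordinate by coordinate, a trajectory is a string over a finite alphabet $\Sigma$. For any law $P$ on $\Sigma^n$, a *call* returns $P(\cdot\mid a_{<i})$ for a prefix $a_{<i}$ of positive probability. For two laws we write

$$\delta=\tfrac12\sum_a|P(a)-Q(a)|,\qquad H^2=\tfrac12\sum_a\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2 .$$

A *path* from $P$ to $Q$ is a continuous family of laws $(P_s)_{s\in[0,1]}$ with $P_0=P$ and $P_1=Q$, such that on $(0,1)$ each $P_s(a)$ is either identically zero, or positive and $C^1$. The scores $\sigma_{s,i}(a)=\partial_s\ln P_s(a_i\mid a_{<i})$ are martingale differences under $P_s$, because conditional probabilities sum to one. For $p\ge1$ put

$$\mathcal I_p=\int_0^1\sup_{c\in[0,1]^n}\mathbb E_{P_s}\Big|\sum_{i=1}^n c_i\sigma_{s,i}\Big|^p\,ds.\tag{4}$$

We use two standard tools.

1) (Poisson processes [11]) Besides the mapping and marking theorems, we use the Mecke formula. For a Poisson process of intensity $\lambda$, the expected sum of a nonnegative function over its points is the integral against $\lambda$. Over ordered pairs of distinct points, it is the integral against $\lambda\otimes\lambda$.

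2) (Burkholder's inequality [4]) For martingale differences $\sigma_i$, constants $|c_i|\le1$ and $z>0$,
$$\Pr\Big[\Big|\sum_i c_i\sigma_i\Big|>z\Big]\le \frac2z\,\mathbb E\Big|\sum_i\sigma_i\Big|.\tag{5}$$

A seed is a table of independent random variables that is read by address, and real arithmetic is exact.

## IV. Bit-for-Bit Federated Unlearning

### A. Problem Formulation

A seeded learner maps a dataset and a seed $r$ to a trajectory $\mathscr A(\mathcal D,r)$, and it may store meta-data $\mathcal M$.

**Definition 1.** (Bit-for-Bit Unlearning) *An unlearning algorithm is bit for bit if, for almost every $r$ and every request, it returns $\mathscr A(\mathcal D^u,r)$. It* retrains *if the trajectory changes or a client other than the requesting one is contacted.*

For requests that do not depend on $r$, this implies exact unlearning as defined in [21].

The usual Gumbel sampler scores a string by a sum of perturbed log-probabilities. A sum is stable, because its response to a change of law is a martingale, but its maximizer is hard to find. We replace the sum by a function that responds almost as mildly and whose support can be searched in polynomial time.

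### B. The Height Function

Let $n=2^J\ge2$ and $\varepsilon\in(0,1]$. Set

$$\kappa=\frac\varepsilon2,\quad \beta=1+\kappa,\quad R=\frac{2}{\kappa^2}\ln\frac{12}{\kappa},\quad \Gamma=4e^{2R},\quad \Lambda=\beta^J\le n^{3\varepsilon/4}.$$

A *block* is one of the $2n-1$ dyadic intervals of $\{1,\dots,n\}$. It has level $j$ if its length is $2^j$, and it is *proper* if $j<J$. Each block $I$ has a real coordinate $y_I$. On any set of coordinates, $\nu$ denotes the product of the infinite measures $e^{-y_I}dy_I$.

The *height* of a singleton is $x_I=\min\{R,y_I\}$. The height of a block of level $j+1$ with halves $I_1,I_2$ is

$$x_I=\min\big\{R,\ \ \beta x_{I_1}-1,\ \ \beta x_{I_2}-1,\ \ y_I+\beta(x_{I_1}+x_{I_2})-2\ln Z_j\big\}.\tag{6}$$

Here $Z_j=\int e^{\beta z}\nu_j(dz)$. The measure $\nu_j$ is the image of $\nu$, on the coordinates of a level-$j$ block and its sub-blocks, under the height of that block, restricted to $(0,R]$. The constants $Z_j$ depend only on $\varepsilon$ and $j$. They are fixed in advance by the one-dimensional recursion in Eq. (8). Finally, let $F=\max\{0,x_{\{1,\dots,n\}}\}$.

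The two middle terms of Eq. (6) allow a search to abandon a block of low height at once. The factor $\beta>1$ in the last term favors high halves, so that the middle terms remove little mass.

**Lemma 1.** *For every level $j$ and every $x\in(0,R]$,*
$$\tfrac12e^{-x}\le\nu_j([x,R])\le e^{-x}.\tag{7}$$
*Moreover:*

*(a) Every height is nondecreasing and $\Lambda$-Lipschitz in each singleton coordinate.*

*(b) If $I$ is not a singleton and $x_I>0$, then both halves have height above $1/2$, and $y_I>-\ln\Gamma$.*

*Proof.* For $j=0$ the mass in Eq. (7) equals $e^{-x}$. Assume Eq. (7) at level $j$. Then $\nu_j$ has total mass at most 1, and $\frac12e^{\kappa R}\le Z_j<\infty$.

At level $j+1$, we have $x_I\ge x$ exactly when both halves have height at least $(x+1)/\beta$ and $y_I\ge x-\beta(x_{I_1}+x_{I_2})+2\ln Z_j$. Integrating out $y_I$ gives

$$\nu_{j+1}([x,R])=e^{-x}\Big(\frac1{Z_j}\int_{[(x+1)/\beta,\,R]}e^{\beta z}\nu_j(dz)\Big)^2.\tag{8}$$

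This proves the upper bound. For the lower bound, let $z_0=(R+1)/\beta\le R$. Writing $e^{\beta z}=1+\int_0^z\beta e^{\beta z'}dz'$ and using Eq. (7),

$$\int_{(0,z_0)}e^{\beta z}\nu_j(dz)\le1+\int_0^{z_0}\beta e^{\kappa z}dz\le\frac\beta\kappa e^{\kappa z_0}.$$

Since $\beta\le3/2$, we have $\kappa(R-z_0)=(\kappa^2R-\kappa)/\beta\ge\ln(12/\kappa)$. The last display is therefore at most $e^{\kappa R}/8\le Z_j/4$. So the squared factor in Eq. (8) is at least $9/16$, which completes the induction.

Claim (a) holds because Eq. (6) is nondecreasing and $\beta$-Lipschitz in the height of each half. For (b), $x_I>0$ forces both halves above $1/\beta>1/2$. It also forces $y_I>2\ln Z_j-2\beta R\ge-2R-\ln4$. □

### C. Seeded Sampling of Trajectories

List the blocks in preorder: a block, then the blocks in its left half, then those in its right half. The singletons appear in the order $1,\dots,n$.

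The seed is a sequence of independent random trees of depth $2n-1$. The children of a vertex of depth $b-1$ correspond to the $b$-th block, and are generated independently for different vertices.

- If that block is not a singleton, they are the points $g$ of a Poisson process on $\mathbf R$ of intensity $e^{-g}dg$.
- If it is a singleton, there is one such process for each symbol of $\Sigma$, and each child carries its symbol.

A vertex of depth $2n-1$ is *full* and carries an independent uniform variable $U_v\in[0,1]$. None of this depends on the law being sampled.

The symbols on the way to a vertex $v$ of depth $b$ spell a string $a(v)$. Given a law $P$, the vertex assigns coordinates $y^P(v)$ to the first $b$ blocks, using the point $g$ chosen at each:

$$y_I=g\ \text{ for a non-singleton }I,\qquad y_{\{i\}}=g+\ln P(a_i\mid a_{<i}).$$

Vertices with $P(a(v))=0$ are discarded, and functions of $y^P(v)$ are set to zero on them.

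A block is *completed* at $v$ if it and all its sub-blocks have been assigned. For $\theta\in[0,1/2]$, call $v$ *$\theta$-viable* if every assigned non-singleton has $y_I>-\ln\Gamma$ and every completed proper block has height above $\theta$. Ancestors of a viable vertex are viable. Put

$$M=4nR,\qquad N=40n^2R\,\Gamma^J=n^{O(\varepsilon^{-2}\ln(2/\varepsilon))}.$$

**Algorithm 1** Seeded Sampling

```
Input: calls to P, seed r, threshold θ in [0,1/2]
Output: a string S(P,r)
1: for each tree of r, in order, do
2:     visit all θ-viable vertices by depth-first search, calling
       P(·|a(v)) at v whenever the next block is a singleton
3:     accept each visited full vertex v with F(y^P(v)) > M·U_v
4:     if exactly one vertex v is accepted then return a(v)
5: end for
```

By Lemma 1(b), every full vertex with $F>0$ is $\frac12$-viable. So the output does not depend on $\theta$. At a visited vertex the search needs only the points with $g>-\ln\Gamma$, or with $g>0$ at a singleton. Their expected number is at most $\max\{\Gamma,|\Sigma|\}$.

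We first establish the law and the cost of Algorithm 1, and then its stability.

**Lemma 2.** *$S(P,r)$ has law $P$. In expectation, Algorithm 1 inspects at most $5M$ trees and visits at most $N$ vertices.*

*Proof.* At a singleton $\{i\}$, the shift by $\ln P$ turns the children into a Poisson process of intensity $P(a_i\mid a_{<i})\,e^{-y}dy$. By the marking theorem, the tree of undiscarded vertices can therefore be generated in two stages:

1) Give each non-full vertex children whose coordinates form a Poisson process of intensity $e^{-y}dy$, and draw the variables $U_v$.
2) From the root downward, draw each symbol independently from $P$ conditioned on the string of the parent.

The first stage determines which vertex is returned. Given that stage, the string of any full vertex has law $P$. This proves the first claim, once termination is shown below. The Mecke formula also gives, for $\varphi\ge0$,

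$$\mathbb E\sum_{v\text{ of depth }b}\varphi(y^P(v),a(v))=\int\mathbb E_{a\sim P}\,\varphi(y,a)\,\nu(dy),\tag{9}$$

where $a$ is cut to the appropriate length.

*Vertices per tree.* The first $b$ blocks consist of at most $J$ non-singletons, together with disjoint completed proper blocks and their sub-blocks. For viability, each of the former has admissible mass $\Gamma$. Each of the latter needs positive height, which has mass at most 1 by Eq. (7). Hence

$$\nu\{y:\ y\text{ is }0\text{-viable at depth }b\}\le\Gamma^J,\tag{10}$$

and a tree has at most $2n\Gamma^J$ viable vertices in expectation.

*Number of trees.* Let $X$ count the accepted vertices of one tree. By Eqs. (7) and (9),

$$\mathbb EX=\frac1M\int F\,d\nu\ge\frac{1-e^{-R}}{2M}\ge\frac2{5M}.$$

The blocks after the $b$-th consist of disjoint blocks together with all their sub-blocks, and $F>0$ requires each of them to have positive height. So, for any values of the first $b$ coordinates, the integral of $F$ over the remaining ones is at most $R$.

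Classify the ordered pairs of distinct full vertices by the depth $b$ of their last common ancestor. The Mecke formula for pairs gives

$$\mathbb E[X(X-1)]\le 2n\cdot\frac RM\,\mathbb EX=\tfrac12\mathbb EX.$$

Since $\mathbf 1\{X=1\}\ge X-X(X-1)$, each tree succeeds with probability at least $1/(5M)$. The trees are independent, so Wald's identity bounds the expected number of visits by $5M\cdot2n\Gamma^J=N$. □

**Lemma 3.** *Let $G\ge0$ be a measurable function of the first $b$ coordinates. Suppose it is nondecreasing and $\Lambda$-Lipschitz in each singleton coordinate, and vanishes when any singleton coordinate is at most 0. Then, for every path from $P$ to $Q$ and every $p\ge1$,*
$$\mathbb E\sum_{v\text{ of depth }b}\big|G(y^P(v))-G(y^Q(v))\big|^p\le\nu\{G>0\}\,\Lambda^p\,\mathcal I_p.$$

*Proof.* Put $G_v(s)=G(y^{P_s}(v))$. This function is locally Lipschitz on $(0,1)$. It is also continuous at each endpoint. This is clear if $a(v)$ has positive probability there. Otherwise $v$ is discarded throughout or one of its singleton coordinates tends to $-\infty$, so $G_v$ vanishes near the endpoint. By Jensen's inequality,

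$$|G_v(1)-G_v(0)|^p\le\int_0^1|G_v'(s)|^p\,ds.$$

Fix $s\in(0,1)$. By Rademacher's theorem, $G$ is differentiable in the singleton coordinates outside a $\nu$-null set. By Eq. (9), almost surely no vertex lies in that set. Thus $G_v'(s)=\sum_i\partial_iG(y)\,\sigma_{s,i}(a(v))$, and Eq. (9) for $P_s$ gives

$$\mathbb E\sum_v|G'_v(s)|^p=\int\mathbb E_{a\sim P_s}\Big|\sum_i\partial_iG(y)\,\sigma_{s,i}(a)\Big|^p\nu(dy).$$

The coefficients $\partial_iG(y)$ lie in $[0,\Lambda]$ and do not depend on $a$. They vanish where $G=0$, since such a point is a minimum of $G$. Integrating over $s$ by Tonelli's theorem proves the lemma. □

For a general length $n$, pad all strings with a constant symbol up to the next power of two. Then $\Lambda\le2n^\varepsilon$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $n\ge2$. For every law $P$ on $\Sigma^n$, Algorithm 1 outputs an exact sample of $P$ using $n^{O(\varepsilon^{-2}\ln(2/\varepsilon))}$ calls in expectation. For every pair of laws $P,Q$,*
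$$\delta\ \le\ \Pr_r\big[S(P,r)\ne S(Q,r)\big]\ \le\ 100\,n^\varepsilon\min\big\{H,\ \delta\ln(e/\delta)\big\}.\tag{11}$$

*Proof.* Lemma 2 gives the law and the cost. The left inequality holds for every coupling. For the right inequality, assume $\delta>0$.

Let $\mathcal E$ be the event that the accepted sets under $P$ and $Q$ differ in some tree inspected by the run on $P$. Outside $\mathcal E$ the outputs agree. Given the Poisson points, a full vertex is accepted under exactly one law with probability $|F(y^P(v))-F(y^Q(v))|/M$. Whether a tree is inspected depends only on earlier trees. Lemma 2, and Lemma 3 with $\nu\{F>0\}\le1$, therefore give for every path

$$\Pr[\mathcal E]\le5M\cdot\frac{\Lambda\,\mathcal I_1}{M}=5\Lambda\,\mathcal I_1.\tag{12}$$

Take $P_s=(1-s)P+sQ$ and write $\bar s=\min\{s,1-s\}$. Then $\sum_i\sigma_{s,i}=(Q-P)/P_s$, whose mean absolute value under $P_s$ is $2\delta$. Let $Y=\sum_ic_i\sigma_{s,i}$ with $c\in[0,1]^n$. Martingale differences are orthogonal and $P_s\ge\bar s(P+Q)$, so

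$$\mathbb EY^2\le\sum_a\frac{(Q(a)-P(a))^2}{P_s(a)}\le\frac{\min\{4H^2,\,2\delta\}}{\bar s}.$$

The first bound gives $\mathcal I_1\le2H\int_0^1\bar s^{-1/2}ds=4\sqrt2\,H$.

For the total variation bound, Eq. (5) and Chebyshev's inequality give

$$\Pr[|Y|>z]\le\min\Big\{1,\ \frac{4\delta}z,\ \frac{2\delta}{\bar sz^2}\Big\}.$$

Integrate these three bounds over $[0,\delta]$, $[\delta,1/\bar s]$ and $[1/\bar s,\infty)$, respectively. This yields $\mathbb E|Y|\le3\delta+4\delta\ln\frac1{\bar s\delta}$. Since $\int_0^1\ln(1/\bar s)\,ds=1+\ln2$, we get $\mathcal I_1\le10\,\delta\ln(e/\delta)$. Substituting both bounds into Eq. (12) proves Eq. (11). □

Theorem 1 applies to any randomized iterative learner with computable transition probabilities, and it preserves every utility guarantee of that learner. For each deletion separately, the trajectory changes almost as rarely as under the best unlearning algorithm that is exact only in distribution.

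The same theorem applies when the whole dataset is resampled.

**Corollary 1.** *Let $\Delta,\zeta\in(0,1)$. Suppose an algorithm asks $n\ge2$ adaptive queries for means of $[0,1]$-valued functions, with tolerance $\Delta$. It can be simulated from a seed and $O(n^{1+2\varepsilon}\ln^2(n/\zeta)/(\Delta\zeta)^2)$ i.i.d. samples, with expected polynomial overhead. With probability at least $1-3\zeta$, two independent datasets produce identical answers, all within tolerance.*

*Proof.* Fix the algorithm's own coins as part of the seed. Quantize each answer by $q$, with $\alpha=\Delta/(1+\ln(n/\zeta))$ and $A=\alpha\lceil1/\alpha\rceil$. Let $P$ be the law of the answers based on true means, and $Q$ the law based on the empirical means of $\mathcal D$. Under $P$, all answers are within tolerance with probability at least $1-\zeta$.

By Eq. (3) and Hoeffding's lemma, $\mathrm{KL}(\pi(\cdot\mid w)\|\pi(\cdot\mid w'))\le(w-w')^2/(2\alpha^2)$. In the chain rule for $\mathrm{KL}(P\|Q)$, histories are drawn from $P$ and so are independent of $\mathcal D$. Hence

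$$\mathbb E_{\mathcal D}H^2\le\tfrac12\mathbb E_{\mathcal D}\mathrm{KL}(P\|Q)\le \frac n{16|\mathcal D|\alpha^2}.$$

By Theorem 1, at the stated sample size each run equals $S(P,r)$ with probability at least $1-\zeta$. □

In comparison, the sample bound obtained by rounding each answer separately [8] is at least quadratic in $n$.

### D. Unlearning Without the Retained Clients

An unchanged output is not enough for Definition 1. The server must also *know* that it is unchanged without asking the retained clients. The threshold $\theta$ provides this: training searches with a low threshold, and each replay uses a slightly higher one.

Fix a window length $W\le T$ and a budget of $m$ requests. The procedure $\mathrm{Run}(\mathcal D,r,\theta)$ splits the rounds into consecutive windows of at most $W$ rounds. It samples each window by Algorithm 1, using an independent part of $r$, from the law of Eq. (1) given the preceding trajectory. Calls are answered from a cache $\mathcal M$ that holds $|\mathcal D|\,\Phi^t_{\mathcal D}(h)$ for each history $h$ seen so far. All clients are contacted only when a required history is missing.

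**Algorithm 2** Seed-Fun

```
Input: dataset D, seed r, window W, request budget m
1: output Run(D, r, 0), filling the cache M          // training
2: for request l = 1 to m, made by some client k, do
3:     for every history h in M, client k uploads the change
       in |D_k|·ClientUpdate(D_k, h) caused by its deletion
4:     add these changes to M and update |D|
5:     output Run(D, r, l/(2m)) on the retained data
6:     erase the entries of M that were not used in line 5
7: end for
```

Line 3 is the local correction of [21], applied to all cached histories.

**Theorem 2.** *Algorithm 2 is bit for bit. After request $l$, its meta-data is a function of the retained data, $r$ and $l$ alone. Suppose further that the requests are independent of $r$ and each satisfies Eq. (2). Then:*

*(i) Every output has the law of Eq. (1) on the retained data.*

*(ii) Each run makes $T(2Wd)^{O(\varepsilon^{-2}\ln(2/\varepsilon))}$ calls in expectation.*

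*(iii) For a constant $C_\varepsilon$ depending only on $\varepsilon$,*
$$\Pr[\text{some request causes retraining}]\le C_\varepsilon\,m\sqrt{\ln(2m)}\;(Wd)^\varepsilon\,\frac{TB}{\alpha\sqrt W}.\tag{13}$$

*Proof.* After line 4, every cached value is correct for the retained data. So line 5 computes exactly what a fresh run would, and its output does not depend on the threshold. Line 6 leaves exactly the cache of that fresh run. Claims (i) and (ii) follow from Lemma 2.

For (iii), fix a request $l$ and a window. Condition on the trajectory that precedes this window in the run before the request. Let $P$ and $Q$ be the laws of the window before and after the request, both started from that trajectory. Their padded length is $n\le2Wd$.

*Scores.* Interpolate the update maps linearly, $\Phi_s=(1-s)\Phi_{\mathcal D}+s\Phi_{\mathcal D^u}$, to obtain a path. By Eq. (3), $|\sigma_{s,i}|\le\rho_i$, where $\alpha\rho_i$ is the absolute difference between the two maps in the coordinate being sampled. The number $\rho_i$ is determined by the prefix, and Eq. (2) gives

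$$\sum_i\rho_i^2\le\rho^2:=WB^2/\alpha^2.$$

For $Y=\sum_ic_i\sigma_{s,i}$, orthogonality gives $\mathbb EY^2\le\rho^2$. Hoeffding's lemma, applied conditionally at each step, gives $\Pr[|Y|>z]\le2e^{-z^2/(2\rho^2)}$. Thus, for integers $p\ge1$,

$$\mathcal I_1\le\rho,\qquad\mathcal I_{2p}\le2(2p\rho^2)^p.\tag{14}$$

By Eq. (12), $\Pr[\mathcal E]\le5\Lambda\rho$.

*Cache misses.* Write $\theta_l=l/(2m)$. Call a vertex a *miss* if it is $\theta_l$-viable under $Q$ but not $\theta_{l-1}$-viable under $P$. At each depth define

$$G=\mathbf 1\{y_I>-\ln\Gamma\text{ for all assigned non-singletons}\}\cdot\min\Big\{\frac1{2m},\ \big(\min_Ix_I-\theta_{l-1}\big)_+\Big\}.$$

The inner minimum is over completed proper blocks, and is $+\infty$ if there are none. By Lemma 1(a), $G$ satisfies the hypotheses of Lemma 3. By Eq. (10), $\nu\{G>0\}\le\Gamma^J$.

At a miss, $G$ equals 0 under $P$ and $1/(2m)$ under $Q$. Apply Lemma 3 with exponent $2p$, and sum over the depths and over the trees inspected under $P$. The probability of a miss in one of these trees is at most

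$$5M\cdot2n\Gamma^J\,(2m\Lambda)^{2p}\cdot2(2p\rho^2)^p=2N\chi^{2p},\qquad\chi:=m\Lambda\rho\sqrt{8p}.$$

*Conclusion.* If neither $\mathcal E$ nor a miss occurs, the replay of this window uses only cached histories, stops at the same tree and returns the same string.

Take $p=\lceil\log_2(2mN)\rceil$. If $\chi\le1/2$, the probability of a bad event in this window, over all $m$ requests, is at most

$$5m\Lambda\rho+2mN\chi^{2p}\le3\chi.$$

If $\chi>1/2$, the bound $3\chi$ is trivial. There are at most $2T/W$ windows. Moreover $\Lambda\le n^{3\varepsilon/4}$ and $p=O_\varepsilon(\ln n+\ln m)$, so $\Lambda\sqrt p=O_\varepsilon(n^\varepsilon\sqrt{\ln(2m)})$. Summing over the windows proves Eq. (13). □

With $W=T$ and $m=1$, Theorem 2 gives the rate in Table I.

**Remark.** Looking ahead costs nothing in utility. Consider the setting of [21], where $\Phi(h)$ is a gradient step of size $\eta\le1/\mu$ on a $\mu$-smooth, $\tau$-strongly convex loss, and let the minimizer $w^*$ lie in $[-A,A]^d$. The step multiplies the squared distance to $w^*$ by at most $1-\eta\tau$. The noise is unbiased before clipping, and clipping does not increase that distance. By (i),

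$$\mathbb E\|\hat w^T-w^*\|^2\le(1-\eta\tau)^T\|\hat w^0-w^*\|^2+\frac{9\alpha^2d}{4\eta\tau}.$$

The error floor is proportional to $\alpha^2d$, as in [21].

## V. Lower Bound

A model-agnostic *scheme* maps a seed and arbitrary update maps $\Phi^1,\dots,\Phi^T$ to models $\hat w^1,\dots,\hat w^T$. It may use any quantizer and unlimited computation. It has *lookahead $W$* if $\hat w^t$ depends only on the seed and the maps of rounds up to $t+W-1$.

Call a scheme *accurate* if the first coordinate satisfies $\mathbb E|\hat w^t_1-w^t_1|\le2\alpha$ for all $t$, whenever the maps take values in $[-40\alpha,40\alpha]^d$. Seed-Fun has lookahead $W$, and it is accurate when $A\ge40\alpha$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every accurate scheme with lookahead $W\le T$, there are two sequences of update maps satisfying Eq. (2) whose trajectories, under a common seed, differ with probability at least*
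$$c\,\min\Big\{1,\frac{TB}{\alpha\sqrt W}\Big\}.\tag{15}$$
*For $W=T$ the bound holds under every coupling of the two runs.*

*Proof.* We apply an antisymmetric test function to an exchangeable pair of inputs, in the spirit of Stein [15].

Let $\gamma=40\alpha$ and $\phi=\min\{B/(2\gamma),W^{-1/2}\}$. Epoch $j$ consists of rounds $2(j-1)W+1,\dots,(2j-1)W$. The number of complete epochs is $E=\lfloor(T+W)/(2W)\rfloor\ge\max\{1,T/(3W)\}$.

For each round in these epochs, draw independently a uniform angle $\omega_t$ and a uniform sign $\xi_t$. The two maps of that round are constant, with first coordinates

$$\gamma\cos(\omega_t+\xi_t\phi)\quad\text{and}\quad\gamma\cos(\omega_t-\xi_t\phi).$$

All other coordinates, and the maps of all other rounds, are zero. Eq. (2) holds because $2\gamma\phi\le B$.

Let $\mathcal G_j$ be the event that the runs agree in all epochs before $j$. Because of the gaps between epochs, $\mathcal G_j$ depends only on the seed and the variables of those epochs. We may assume $\Pr[\mathcal G_j]\ge1/2$ for all $j$, since otherwise the runs already differ with probability above $1/2$.

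Fix an epoch $j$. Let $z_t$ and $z'_t$ be the values of $\hat w_1^t/\gamma$ in the two runs, clipped to $[-1,1]$. With sums over the epoch, put $Y(z)=-W^{-1/2}\sum_tz_t\xi_t\sin\omega_t$. If the runs agree in this epoch, then $Y(z)=Y(z')$. Hence

$$2\Pr[\mathcal G_j\setminus\mathcal G_{j+1}]\ge\mathbb E\big[\mathbf 1_{\mathcal G_j}\big(\sin Y(z)-\sin Y(z')\big)\big].\tag{16}$$

The angles $\psi_t=\omega_t+\xi_t\phi \pmod{2\pi}$ are uniform and independent of the signs. Together with the seed and the earlier epochs, they determine $z$. Put $x=\sqrt W\sin\phi\le1$ and $V=\frac1W\sum_tz_t\cos\psi_t\in[-1,1]$. Then

$$Y(z)=xV-W^{-1/2}\cos\phi\sum_t\xi_tz_t\sin\psi_t.$$

Averaging over the signs of this epoch, with the $\psi_t$ fixed,

$$\mathbb E_\xi\sin Y(z)=\sin(xV)\prod_t\cos\big(W^{-1/2}z_t\cos\phi\,\sin\psi_t\big)\ge x\min\{0.4V,\,V\}.$$

The inequality holds because the product lies in $[1/2,1]$, and $0.8u\le\sin u\le u$ on $[0,1]$.

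Let $V_0=\frac1W\sum_t\cos^2\psi_t$ and $V_1=\frac1W\sum_t|z_t-\cos\psi_t|$. Since $V\ge V_0-V_1$, we have $\min\{0.4V,V\}\ge0.4V_0-V_1$. The variable $V_0$ has mean $1/2$ and is independent of $\mathcal G_j$. Accuracy gives $\mathbb EV_1\le1/20$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\sin Y(z)\big]\ge x\big(0.2\Pr[\mathcal G_j]-0.05\big)\ge x/20.$$

Reversing the signs of this epoch gives the same bound for $-\sin Y(z')$. By Eq. (16), each of the disjoint events $\mathcal G_j\setminus\mathcal G_{j+1}$ has probability at least $x/20$. The runs thus differ with probability at least $Ex/20$, where $x\ge0.8\min\{\sqrt WB/(80\alpha),1\}$. Some fixed choice of angles and signs does at least as well as this average, which proves Eq. (15).

For $W=T$ there is one epoch, and $\mathcal G_1$ is certain. The two expectations in Eq. (16) then depend only on the law of each run separately, so the coupling is irrelevant. □

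Theorem 3 with $W=1$ shows that the linear growth in $T$ of Exact-Fun cannot be removed by a better per-round quantizer. With $W=T$ it shows that giving up bit-for-bit equality, or allowing unlimited time, improves on Seed-Fun by at most a factor $O((Td)^\varepsilon)$.

## VI. Conclusion & Future Work

We showed that total variation stability of a training trajectory can be converted into bit-for-bit reproducibility in polynomial time, with a loss of $O(n^\varepsilon\ln(e/\delta))$ and no change in the law of the model. For model-agnostic federated learning, this determines the optimal retraining probability at every lookahead, up to an arbitrarily small power.

Three questions remain open. First, we do not know whether the polynomial training overhead is necessary. Second, the choice $\varepsilon=1/\log_2n$ replaces $n^\varepsilon$ in Theorem 1 by a constant at quasi-polynomial cost, and we do not know whether polynomial cost suffices for this. Third, bit-for-bit equality holds for all requests, but our probability bounds cover only requests chosen independently of the seed.
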